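# Efficiency Forces a Cubic Law: the Efficiency-Risk Tradeoff in Load Scheduling Markets with Long Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a market in which independent, bounded loads must be served within deadlines of up to $L$ periods, production cost is quadratic, and agents can buy but not sell. We assume that total arrivals are nondegenerate and that short-deadline loads stay below the mean supply, and we take $L$ large.

In this market, efficiency itself produces a power law. Consider any stationary scheduling rule whose demand variance is within a factor $1+\delta$ of the minimum, where $\delta$ is small but exceeds a threshold that vanishes as $L\to\infty$. Its demand approximately follows Student's law with three degrees of freedom. The probability of a spike of $z$ standard deviations is asymptotic to $2/(3\pi z^3)$ for $1\ll z\ll1/\delta$.

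We then determine the tradeoff between variance and spike probability. For $z$ up to a power of $L$, the least achievable spike probability is $z^{-3}e^{-\Theta(z\delta)}$ up to constant factors. For fixed $z$, one scalar equation gives the limiting Pareto front.

Price-taking equilibria obey the cubic law. In contrast, when one agent of every type arrives in every period, with a nondegenerate load bounded away from zero, the open-loop oligopoly equilibrium has a variance larger by a factor of order $L$. Its tail is sub-Gaussian up to a superpolynomially small error.

## 1. Introduction

Electric vehicle charging, computing jobs and other flexible loads can be moved in time, provided they finish by a deadline. When the price equals the marginal production cost, moving them well lowers the average cost of supply. A system operator also cares about rare surges of demand, and needs to know how the pursuit of low average cost affects them.

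Huang [1], in work with Roozbehani and Dahleh, proposed that such surges can be a by-product of efficiency, even among rational and fully informed agents. For deadlines of two periods and demands of either sign, that work computes the cooperative and non-cooperative strategies and bounds their tails by Gaussian ones. Its simulations show a larger tail under cooperation. Agents who can only consume are treated by simulation, and for longer deadlines the spike probability is replaced by the variance of the backlog. The work asks how far any scheduling rule can improve efficiency and risk together, and whether the tradeoff survives in a competitive market.

The broader idea that optimization creates heavy tails is due to Carlson and Doyle [2]; see Bouchaud [3] for its role in economics. An exponent near three is familiar for financial returns, where Gabaix et al. [4] derive it from heavy-tailed trader sizes. Our inputs are bounded, and our results concern price levels. In deadline scheduling, Nakahira, Ferragut and Wierman [5] found the minimum-variance distributed rule in a continuous-time model with rate limits, and noted that the optimal centralized rule is unknown. Madjidian, Roozbehani and Dahleh [6] studied deferrable loads as a virtual battery.

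We answer the two questions of [1] for consuming agents with long deadlines, under Assumption 1 below. We keep the spike probability as the measure of risk, and we allow all stationary rules, including nonlinear, randomized and history-dependent ones. Every nearly efficient rule has the same inverse cubic tail over a range that grows as its inefficiency shrinks. Cutting this tail off at $z$ standard deviations requires a relative increase in variance of order $1/z$, and that increase suffices.

Several ingredients come from earlier work. For a Wiener process kept in a fixed band, Lifshits and Setterqvist [7] found the optimal Markovian drift, a tangent, and its cost. The constant $\pi^2$ below is theirs, and for that one diffusion Student's law follows from their solution by a change of variables. Ata, Harrison and Shepp [8] solved a one-dimensional drift control problem by a quadrature of the kind used in Proposition 3. The reduction of earliest-deadline-first systems to their total workload is known in heavy traffic [9]. We also use Stein's method for steady states [10] and a potential function [11]. What is new is that the cubic tail is forced on every nearly efficient rule of the discrete, many-deadline system, with relative error bounds far into the tail and a matching tradeoff beyond that range.

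Chapter 2 sets up the model. Chapter 3 states the cubic law, Chapter 4 gives the fundamental tradeoff, and Chapter 5 compares market architectures. Chapter 6 concludes. All proofs are in the Appendix.

## 2. System Model

### 2.1 Agent Arrival Process

In each period $t\in\mathbb Z$ and for each type $l\in\{1,\dots,L\}$, a load $d_l(t)\in[0,1]$ arrives. It must be served during periods $t,\dots,t+l-1$. The loads are independent, and their laws depend only on $l$. The value $0$ represents no arrival, so Bernoulli arrivals are included. Put

$$\mu_l=\mathbb E d_l(t),\qquad D(t)=\sum_l d_l(t),\qquad m=\mathbb ED(t),\qquad \sigma^2=\operatorname{Var}D(t),\qquad B=\sum_l(l-1)\mu_l .$$

Let $Z(t)$ be the total load that has arrived by period $t$ and has its deadline after $t$. Then $\mathbb EZ(t)=B$, so $B$ is the mean capacity for postponement.

**Assumption 1.** For a fixed $\kappa\in(0,1)$,
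$$\sigma^2\ge\kappa\max(1,m),\qquad \sum_{l\le\kappa L}d_l(t)\le(1-\kappa)m\quad\text{almost surely}.$$

For example, the assumption holds if $\operatorname{Var}d_l(t)\ge2\kappa$ for every type. It also holds if only type $L$ arrives and its variance is at least $\kappa$.

Assumption 1 is in force throughout. Unless stated otherwise, positive constants $c,C,C_0,\delta_0,\dots$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\kappa$. All statements are for $L$ sufficiently large in terms of $\kappa$.

### 2.2 Schedules and Resource Pricing

**Definition 1 (Schedule).** A schedule assigns to each load nonnegative consumptions within its window, which sum to the load. Loads and consumptions are jointly stationary. The loads of period $t+1$ are independent of all loads and consumptions up to period $t$.

Let $U(t)$ be the aggregate demand and $Y(t)$ the unfinished load at the end of period $t$. Every schedule satisfies
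$$Y(t)=Y(t-1)+D(t)-U(t),\qquad 0\le Y(t)\le Z(t),\qquad \mathbb EU(t)=m. \tag{1}$$
As in [1], production costs $U(t)^2/2$ and the price is $U(t)$. Statements about demand are therefore also statements about price.

### 2.3 Non-cooperative Market Architecture

Each load is divided equally among $K$ agents. A plan of agent $i$ specifies feasible consumptions $u_i(t)$ as functions of the load history up to $t$. The agent pays $\sum_tU(t)u_i(t)$.

**Definition 2 (Equilibrium).** A stationary family of plans is a *$K$-equilibrium* if no agent can lower its expected payment by changing its plan while the other plans are held fixed. It is a *price-taking equilibrium* if no agent can do so while the price process is held fixed.

This is the open-loop notion of equilibrium. Agents react to all arrivals, but not to one another's deviations. It differs from the Markov perfect notion used in [1].

### 2.4 Cooperative Market Architecture

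A *cooperative schedule* minimizes $\mathbb EU(t)^2$. One exists, because the laws of schedules form a weakly compact set. We write $V^*$ for its demand variance.

### 2.5 Welfare Metrics

Efficiency in [1] is $-\frac12\mathbb EU^2=-\frac12(m^2+\operatorname{Var}U)$, so a schedule affects it only through the variance. Define
$$s=\frac{\pi\sigma^2}{B},\qquad n=\sqrt B,\qquad \varepsilon=\frac{\log n}{n}.$$
Assumption 1 gives $s\asymp1/L$ and $c\sqrt L\le n\le L$.

A schedule is *$\delta$-efficient* if $\operatorname{Var}U\le(1+\delta)s^2$. Its *risk* at level $z$ is the tail probability
$$R(z)=\Pr\big(U(t)>m+zs\big).$$

## 3. General $L$ Analysis: the Cubic Law

Student's distribution with three degrees of freedom, scaled to variance one, has the tail
$$T(z)=\frac2\pi\int_z^\infty\frac{dy}{(1+y^2)^2}\ \sim\ \frac{2}{3\pi z^3}\qquad(z\to\infty).$$

**Proposition 1 (Efficiency forces the cubic law).**

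1. The minimum variance satisfies $|V^*/s^2-1|\le C_0\varepsilon$, for a constant $C_0\ge1$.
2. Let $\delta\ge\varepsilon$. Every $\delta$-efficient schedule satisfies
$$\left|\frac{R(z)}{T(z)}-1\right|\le C\big((1+z)\delta\big)^{1/3}\qquad\text{whenever } z\ge0\text{ and }(1+z)\delta\le c .$$
The same bound holds with $\Pr(U(t)<m-zs)$ in place of $R(z)$.

*Proof.* See Appendices A.2 and A.3.

In particular, the standardized cooperative demand converges in law to this Student distribution as $L\to\infty$. Its risk is asymptotic to $2/(3\pi z^3)$ throughout $1\ll z\ll n/\log n$. The load distributions enter these asymptotics only through $m$, $\sigma$ and $B$.

**Remark 1 (Why the exponent is three).** Measure the unused capacity by an angle $\theta\approx\pi(1-Y/B)$. The proof shows that a nearly efficient schedule must have $U-m\approx s\cot\theta$, and that $\theta$ then has density close to $\frac2\pi\sin^2\theta$. A spike of size $z$ occurs when $\theta<1/z$, which has probability of order $z^{-3}$. No unusually large arrival is involved. The spike comes from the gradual exhaustion of the market's ability to postpone.

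## 4. General $L$ Analysis: Fundamental Tradeoff

Let $R^*(z,\delta)$ be the infimum of $R(z)$ over all $\delta$-efficient schedules.

**Proposition 2 (The cost of suppressing spikes).** For $C_0\varepsilon\le\delta\le\delta_0$ and $1\le z\le n$,
$$c\,z^{-3}e^{-Cz\delta}\ \le\ R^*(z,\delta)\ \le\ C\,z^{-3}e^{-cz\delta}.$$

*Proof.* See Appendix A.4.

Within this range, reducing the risk from $z^{-3}$ by a large factor $F$ costs a relative variance of order $(\log F)/z$. The lower bound applies to every pricing rule and market architecture whose outcome is a schedule.

For a fixed level $z$, the tradeoff has an exact limit. Choosing between two schedules by an independent coin toss gives a schedule, so the achievable pairs of variance and risk form a convex set. Its Pareto front is therefore determined by weighted sums.

**Proposition 3 (Limiting Pareto front).** Fix $z>0$ and $\beta\ge0$. Along any sequence of markets satisfying Assumption 1 with $L\to\infty$,
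$$\inf_{\text{schedules}}\Big\{\frac{\operatorname{Var}U}{s^2}+\beta R(z)\Big\}\longrightarrow\lambda(z,\beta),$$
where $\lambda(z,\beta)$ is the unique positive solution of
$$\int_{-\infty}^{\infty}\frac{dy}{\lambda+y^2-\min\{(y-z)_+^2,\ \beta\}}=\pi .$$

*Proof.* See Appendix A.5.

**Remark 2 (Rules that approach the front).** The rules constructed in the proof serve loads in order of deadline and set total demand from a single scalar state. As unused capacity shrinks, demand rises to just below the spike level and stays there. If capacity continues to shrink, demand jumps by about $s\sqrt\beta$ and rises again.

## 5. Welfare Impacts of Market Architecture

**Proposition 4 (Competition and oligopoly).**

1. Price-taking equilibria exist, and each of them is a cooperative schedule. For every $K$ there is a unique $K$-equilibrium, and it satisfies $\operatorname{Var}U\le V^*+m/K$.
2. Suppose that $d_l(t)\in[\kappa,1]$ and $\operatorname{Var}d_l(t)\ge\kappa$ for every $l$. Then the $1$-equilibrium has $\operatorname{Var}U\asymp1/L$, and for all $y>0$,
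$$\Pr(|U-m|>y)\le2e^{-cLy^2}+y^{-2}e^{-cL/\log L}.$$

*Proof.* See Appendix A.6.

By part 1, the cubic law holds at every price-taking equilibrium. It also holds at the $K$-equilibrium with $\delta=C_0\varepsilon+m/(Ks^2)$. Sufficient competition thus produces the power law without any coordination.

In the market of part 2 we have $n\asymp L$. For fixed $0<\gamma<1/2$ and $L\to\infty$, Propositions 1 and 4 give the following comparison at a common absolute threshold.

| Architecture | $\operatorname{Var}U$ | $\Pr(U>m+L^{-\gamma})$ |
|---|---|---|
| Cooperative or price-taking | $\asymp L^{-2}$ | $\asymp L^{-3(1-\gamma)}$ |
| Oligopoly, $K=1$ | $\asymp L^{-1}$ | $\le\exp(-cL^{1-2\gamma})$ |

The efficient market has a smaller variance by a factor of order $L$. Its risk at these thresholds is larger by more than any power of $L$.

## 6. Conclusion

For consuming agents with long deadlines, the tension between efficiency and risk proposed in [1] is a property of the scheduling problem itself. Near-minimal variance turns bounded shocks into an inverse cubic tail, and the excess variance determines where that tail can be cut off.

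The results have two limits of scope. First, the spikes in our range are large relative to the standard deviation of demand, but small relative to its mean. We do not describe the tail beyond $z=n$. Second, Proposition 4 concerns open-loop equilibria. The constraints in Propositions 1–3 apply to stationary Markov perfect outcomes as well, but we have not determined how efficient those outcomes are.

## Appendix: Proofs

### A.1 Preliminaries

Assumption 1 gives $\kappa\le\sigma^2\le m\le L$ and $\kappa m(\kappa L-1)\le B\le mL$. Hence
$$n^2\asymp mL,\qquad m\le Cn,\qquad L\le Cn^2 .$$
If $S$ is a sum of independent $[0,1]$-valued variables with $\mathbb ES\le N$, then $\operatorname{Var}S\le N$. The standard Chernoff bounds give, for $|a|\le1$ and $0\le x\le1$,
$$\mathbb Ee^{a(S-\mathbb ES)}\le e^{a^2\operatorname{Var}S},\qquad \Pr(|S-\mathbb ES|\ge xN)\le2e^{-x^2N/4}. \tag{2}$$

For $B'\in[B/2,2B]$, put
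$$s'=\pi\sigma^2/B',\qquad h=(\pi\sigma/B')^2,\qquad \xi_t=(D(t)-m)/\sigma .$$
Then
$$h\le Cn^{-3},\qquad \sqrt h\,|\mathbb E\xi^3|\le\sqrt h/\sigma\le Cn^{-2},\qquad \mathbb Ee^{a\xi}\le e^{a^2}\quad(|a|\le\sigma). \tag{3}$$
Since $n\sqrt h\to0$, for each fixed $A$ and all large $L$ we have $\mathbb E[(1+\xi^4)e^{An\sqrt h|\xi|}]\le C$.

A *controlled walk* is a stationary process $(\theta_t,v_t,\xi_t)$ with $\mathbb E|\theta|+\mathbb Ev^2<\infty$, with $\xi_t$ independent of $\theta_{t-1}$, and with
$$\theta_t-hv_t=\theta_{t-1}-\sqrt h\,\xi_t. \tag{4}$$
By (1), every schedule gives a controlled walk through $\theta=\text{const}-\pi Y/B'$ and $v=(U-m)/s'$. Unsubscripted $\theta$ and $v$ refer to the same period.

By (4) and stationarity,
$$\mathbb E[f(\theta-hv)-f(\theta)]=\mathbb E[f(\theta-\sqrt h\,\xi)-f(\theta)] \tag{5}$$
whenever the terms are integrable. On the right, $\xi$ is independent of $\theta$.

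**Lemma 1 (Balance).** Fix $A$. Let $\phi\in C^3(\mathbb R)$ and $\rho>0$ be bounded. Suppose that $\log\rho$ is $An$-Lipschitz and that $|\phi^{(k)}|\le An^{k-1}\rho$ for $k=1,2,3$. For $L$ large in terms of $A$ and $\kappa$, every controlled walk satisfies
$$\big|\mathbb E[\phi'(\theta)+2\phi(\theta)v]\big|\le C_A\big(n^{-1}\mathbb E\rho(\theta)+n^{-3}\|\rho\|_\infty\mathbb Ev^2\big).$$

*Proof.* Use (5) with $f'=\phi$. The left side is $-h\mathbb E[\phi v]+O_A(h^2\|\rho\|_\infty\mathbb Ev^2)$. By Taylor's formula, the right side is
$$\tfrac h2\mathbb E\phi'-\tfrac16h^{3/2}\,\mathbb E\xi^3\,\mathbb E\phi''+O_A\big(h^2n^2\,\mathbb E\rho\cdot\mathbb E[\xi^4e^{An\sqrt h|\xi|}]\big).$$
Divide by $h/2$ and apply (3). ∎

For $0<w\le1/10$, let $\chi_w$ be the projection onto $[3w/2,\pi-3w/2]$, convolved with a smooth even probability kernel scaled to $[-w/2,w/2]$. It takes values in $[w,\pi-w]$, is the identity on $[2w,\pi-2w]$, and is constant on each side of $[w,\pi-w]$. Also $0\le\chi_w'\le1$ and $|\chi_w^{(k)}|\le Cw^{1-k}$ for $k=2,3$.

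### A.2 Proof of Proposition 1: the variance lower bound and the cubic law

Fix $\varepsilon\le\delta\le1/10$ and a $\delta$-efficient schedule. Set
$$B'=(1+4\delta)B,\qquad \theta=\frac{\pi\big((1+2\delta)B-Y\big)}{B'},\qquad v=\frac{U-m}{s'}, \tag{6}$$
and let $\alpha=\chi_\delta(\theta)$ and $G=\cot\alpha$. Then $\mathbb Ev^2\le(1+\delta)(1+4\delta)^2\le3$.

If $Z(t)\le(1+\delta)B$, then $\theta_t\in[2\delta,\pi-2\delta]$. Since $\delta^2B\ge\log^2n$, (2) gives
$$\Pr(\theta\notin[2\delta,\pi-2\delta])\le n^{-20}. \tag{7}$$
This estimate does not use the efficiency of the schedule.

**Lemma 2 (Efficiency determines the feedback).** We have $\mathbb Ev^2=1+\mathbb E(v-G)^2+O(1/n)$. In particular, $\mathbb E(v-G)^2\le C\delta$.

*Proof.* Apply Lemma 1 with $\phi=\cot\circ\chi_\delta$ and $\rho=1+\phi^2\le Cn^2$. Here $\phi'=-\chi_\delta'\rho$, so (7) gives
$$2\mathbb E[Gv]=(1+O(1/n))\,\mathbb E(1+G^2).$$
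By Cauchy–Schwarz, $\mathbb EG^2\le C$. Now expand $\mathbb E(v-G)^2$. ∎

Taking $\delta=\varepsilon$ shows that every $\varepsilon$-efficient schedule has variance at least $(1-C/n)s'^2$. Hence $V^*\ge(1-C\varepsilon)s^2$.

Let $\nu$ be the probability measure with density $\frac2\pi\sin^2x$ on $(0,\pi)$. For $\delta\le b\le\pi$, write $\omega(x)=\min\{1,(b/x)^4\}$.

**Lemma 3 (Law of the unused capacity).** If $H\in C^2[0,\pi]$ and $|H^{(k)}|\le An^k\omega$ for $k=0,1,2$, then
$$|\mathbb EH(\alpha)-\nu(H)|\le C_A\,b^3\sqrt{\delta/b}.$$

*Proof.* Constants in this proof may depend on $A$. We have $|\nu(H)|\le Cb^3$. Define
$$\Phi(x)=\frac1{\sin^2x}\int_0^x(H(y)-\nu(H))\sin^2y\,dy=-\frac1{\sin^2x}\int_x^\pi(H(y)-\nu(H))\sin^2y\,dy .$$
It solves
$$\Phi'+2\Phi\cot x=H-\nu(H). \tag{8}$$

For $x\le\pi/2$, the first integral is $O(\min(x,b)^3)$. For $x\ge\pi/2$, the second is $O(b^3(\pi-x)^3)$. Therefore
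$$|\Phi|\le C\omega^{3/4}\sin x,\qquad \Phi^2\le Cb^2\omega .$$
On $[\delta,\pi-\delta]$ we have $1/\sin x\le Cn$. Equation (8) and its first two derivatives then give $|\Phi^{(k)}|\le Cn^{k-1}\omega^{3/4}$ there, for $k=1,2,3$.

Apply Lemma 1 with $\phi=\Phi\circ\chi_\delta$ and $\rho=\omega^{3/4}\circ\chi_\delta$. The logarithm of this weight is $3/b$-Lipschitz, and $3/b\le3n$. With $Q=\mathbb E\omega(\alpha)$, Jensen's inequality and (7) yield
$$|\mathbb E[\Phi'(\alpha)+2\Phi(\alpha)v]|\le C(n^{-1}Q^{3/4}+n^{-3}).$$
Replace $v$ by $G$, using Cauchy–Schwarz and Lemma 2. By (8),
$$|\mathbb EH(\alpha)-\nu(H)|\le C\big(b\sqrt{\delta Q}+n^{-1}Q^{3/4}+n^{-3}\big). \tag{9}$$

To bound $Q$, apply (9) to $H=b^4/(b^2+x^2)^2$. This function satisfies the hypothesis and lies between $\omega/4$ and $\omega$. Young's inequality gives
$$Q\le C(b^3+b^2\delta+n^{-3})\le Cb^3 .$$
Substitute this in (9), and use $1/n\le\delta\le b$. ∎

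Bound the indicator of $(0,b)$ above and below by smooth functions with transition width $\frac12\sqrt{b\delta}$. These satisfy the hypothesis of Lemma 3, and their transition zones have $\nu$-measure $O(b^2\sqrt{b\delta})$. Thus
$$\Pr(\alpha<b)=\nu\big((0,b)\big)\big(1+O(\sqrt{\delta/b})\big),\qquad\delta\le b\le\pi. \tag{10}$$
For $b=\operatorname{arccot}y$ we have $\nu((0,b))=T(y)$. Consequently
$$\Pr(G>y)=T(y)\big(1+O(\sqrt{(2+y)\delta})\big),\qquad-1\le y\le c/\delta. \tag{11}$$

Now $R(z)=\Pr(v>z')$, where $z'=(1+4\delta)z$. Put $\eta=((1+z)\delta)^{1/3}$, which we may assume is at most $1/2$. Lemma 2 gives
$$\Pr\big(|v-G|>\eta(1+z)\big)\le\frac{C\delta}{\eta^2(1+z)^2}=\frac{C\eta}{(1+z)^3}\le C\eta T(z).$$
Also $T(z'\pm\eta(1+z))=T(z)(1+O(\eta))$, because $|(\log T)'(y)|\le C/(2+y)$ for $y\ge-1$. Applying (11) at these two points proves part 2.

For the lower tail, apply the same argument to $(\pi-\theta,-v,-\xi)$, which also satisfies (3), (4) and (7).

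Since $R$ is nonincreasing, part 2 also implies that every $\delta$-efficient schedule with $\delta\ge\varepsilon$ satisfies
$$R(z)\le C\max(z^{-1},\delta)^3\qquad(z\ge1). \tag{12}$$

### A.3 Proof of Proposition 1: construction of efficient schedules

We first construct a scalar controlled walk, and then a feasible schedule that tracks it.

Let $C_1\varepsilon\le\delta\le1/10$, where $C_1$ is a sufficiently large constant. In this section take
$$B'=\frac{\pi(1-\delta)B}{\pi+12\delta},\qquad\text{so that}\qquad s\le s'\le\min(2,1+C\delta)\,s .$$
Call $g:\mathbb R\to[-n,n]$ *admissible* if it is continuous and nonincreasing, with $g\ge n/2$ on $(-\infty,-4\delta]$ and $g\le-n/2$ on $[\pi+4\delta,\infty)$.

For admissible $g$, the map $\theta\mapsto\theta-hg(\theta)$ has a continuous inverse $\Gamma$. The Markov chain $\theta_t=\Gamma(\theta_{t-1}-\sqrt h\,\xi_t)$ satisfies (4) with $v_t=g(\theta_t)$. For large $|x|$ we have $|\Gamma(x)|\le|x|-hn/2$. By (3), for $0<\gamma\le n/8$,
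$$\mathbb E[\cosh\gamma\theta_t\mid\theta_{t-1}]\le e^{\gamma^2h-\gamma hn/2}\cosh\gamma\theta_{t-1}+\text{const}.$$
The factor is less than one, and the chain is Feller. It therefore has an invariant law, and every invariant law has $\mathbb E\cosh\gamma\theta<\infty$.

**Lemma 4 (Barrier).** Let $1\le y\le n$, and suppose $g\ge y$ on $(-\infty,a]$. Under any invariant law,
$$\Pr(\theta\le a-2\delta)\le\frac{\Pr(\theta\le a)+e^{-n\delta}}{e^{cy\delta}-1}.$$
The mirror statement holds on the right.

*Proof.* Let $0<\gamma\le n/8$, $r=\gamma(a-\delta-\theta)$, and $F(r)=(e^r-1-r)\mathbf 1_{r>0}$. Apply (5) to the function $\theta\mapsto F(r)$.

By convexity, the left side is at least $\gamma hy\,\mathbb EF'(r)$. Since $\mathbb E\xi=0$, the right side is at most
$$\tfrac12\gamma^2h\,\mathbb E\big[\xi^2e^{r+\gamma\sqrt h|\xi|};\ r+\gamma\sqrt h|\xi|\ge0\big].$$
On $\{\theta\le a\}$, use $e^r\le F'(r)+1$. On $\{\theta>a\}$, we have $e^r\le1$, and the event forces $\sqrt h|\xi|\ge\delta$. By the moment bound following (3), there is a constant $C_2\ge4$ with
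$$y\,\mathbb EF'(r)\le C_2\gamma\big(\mathbb EF'(r)+\Pr(\theta\le a)+e^{-n\delta}\big).$$
Choose $\gamma=y/(2C_2)$. Then $\mathbb EF'(r)\le\Pr(\theta\le a)+e^{-n\delta}$. Finally, $F'(r)\ge e^{\gamma\delta}-1$ when $\theta\le a-2\delta$. ∎

**Lemma 5 (Meeting all deadlines).** For every admissible $g$ there is a schedule, coupled to a stationary version of the chain, such that
$$\Pr\big(U\ne m+s'g(\theta)\big)\le n^{-20}e^{-cn\delta},\qquad \operatorname{Var}U\le s'^2\big(\mathbb Eg(\theta)^2+1/n\big).$$

*Proof.* Define the targets
$$\tilde U(t)=m+s'g(\theta_t),\qquad \tilde Y(t)=\frac{B'}\pi(\pi+6\delta-\theta_t).$$
They satisfy $\tilde Y(t)=\tilde Y(t-1)+D(t)-\tilde U(t)$ and $|\tilde U-m|\le Cm/n$.

*The schedule.* Let $J(t)$ be the unfinished load with deadline after $t$, measured after the arrivals of period $t$ and before its service. Serve loads in order of deadline, with a fixed tie-breaking rule, until the backlog equals
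$$Y(t)=\min\{\tilde Y(t)_+,\ J(t)\}.$$
Consumption is nonnegative and every deadline is met. The pair consisting of $\theta_t$ and the vector of unfinished loads is a Feller chain whose second component lies in a compact set. By the drift bound above, it has a stationary version. This defines a schedule.

*Good periods.* Let $N_{a,t}$ be the total load whose whole window lies in $[a,t]$. For a small constant $c_2$, call period $t$ *good* if
$$0\le\tilde Y(t)\le(1-\delta)B\le Z(t)$$
and
$$\sum_{j=a}^t\tilde U(j)-N_{a,t}\ge c_2m(t-a+1)\qquad\text{for all } t-L<a\le t. \tag{13}$$

The bounds on $\tilde Y(t)$ say that $\theta_t\in[-6\delta,\pi+6\delta]$. By Lemma 4 with $y=n/2$, they fail with probability at most $Ce^{-cn\delta}$. By (2), the bound on $Z(t)$ fails with probability at most $2e^{-\delta^2B/4}$.

For (13), put $k=t-a+1$. If $k\le\kappa L$, Assumption 1 gives $N_{a,t}\le(1-\kappa)km$. If $\kappa L<k\le L$, then
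$$\mathbb EN_{a,t}=km-\sum_l\mu_l\min(k,l-1)\le k(m-B/L)\le(1-c)km .$$
By (2) and $\tilde U\ge(1-C/n)m$, condition (13) fails with probability at most $2Le^{-cB}$. Altogether, a period is good with probability at least $1-Ce^{-cn\delta}$.

*Tracking.* Put $\Delta(t)=\tilde Y(t)-Y(t)$. At a good period, $0\le\Delta(t)\le B$.

Suppose $t$ is good and $\Delta(t)>0$. Then $Y(t)=J(t)<Z(t)$, so some load with deadline after $t$ received service before period $t$. Let $a-1$ be the last period before $t$ in which this happened. Then $t-L<a\le t$.

Because service is in order of deadline, all of $Y(a-1)$ has its deadline after $t$. No load with deadline after $t$ was served in periods $a,\dots,t-1$. Hence
$$Y(t)=J(t)=Y(a-1)+\sum_{j=a}^tD(j)-N_{a,t}.$$
By (13),
$$\Delta(a-1)\ge\Delta(t)+c_2m(t-a+1).$$
If all periods in $[t-(2+1/c_2)L,\,t]$ are good, we can iterate this step until we reach a good period with $\Delta>mL\ge B$. This is impossible, so $\Delta(t)=0$ on that event.

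When $\Delta(t-1)=\Delta(t)=0$, we have $U(t)=\tilde U(t)$. A union bound gives $\Pr(U\ne\tilde U)\le CLe^{-cn\delta}$. Since $n\delta\ge C_1\log n$, the first claim follows for large $C_1$, after decreasing $c$. The second follows from $(U-m)^2/s'^2\le CL^6\le Cn^{12}$. ∎

Now let $4/\delta\le z\le n$ and put $b=4/z$. Consider the continuous function equal to $\theta$ for $\theta\ge b$, to $b$ on $[b-3\delta,b]$, and to $\theta+3\delta$ for $\theta\le b-3\delta$. Project its values onto $[\frac3{2n},\pi-\frac3{2n}]$, and convolve with a smooth probability kernel scaled to $[-\frac1{2n},\frac1{2n}]$. Call the result $\psi$, and set
$$g=\cot\psi. \tag{14}$$

This $g$ is admissible. We have $0\le\psi'\le1$, $|\psi''|\le Cn$ and $|\psi'''|\le Cn^2$. Lemma 1, with $\phi=g$ and $\rho=1+g^2$, gives
$$2\mathbb Eg^2\le-\mathbb Eg'+\frac Cn\mathbb E(1+g^2)\le\Big(1+\frac Cn\Big)\mathbb E(1+g^2).$$
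Thus $\mathbb Eg^2\le1+C/n$. By Lemma 5, the resulting schedule is $C_3\delta$-efficient for a constant $C_3\ge1$.

Take $\delta=C_1\varepsilon$ and $z=n$, and choose $C_0\ge C_1C_3$ large enough to cover the lower bound of A.2 as well. This completes the proof of Proposition 1. ∎

### A.4 Proof of Proposition 2

**Upper bound.** Consider the schedule built from (14), where $z\ge4/\delta$. Put $a=b-\delta/2$. On $[a-2\delta,a]$ we have $g=\cot b\in[z/8,z/4]$. Since $s'\le2s$, the event $s'g(\theta)>zs$ implies $\theta\le a-2\delta$.

On $\{\theta\le a\}$ we have $g\ge1/(2\delta)$. By Lemma 5 and (12),
$$\Pr(\theta\le a)\le R\big(1/(4\delta)\big)+n^{-20}\le C\delta^3 .$$
Lemmas 4 and 5 now give
$$R(z)\le C\delta^3e^{-cz\delta}\le C'z^{-3}e^{-cz\delta/2}.$$

Replacing $\delta$ by $\delta/C_3$ proves the upper bound for $z\ge4C_3/\delta$. For smaller $z$, apply (12) to a cooperative schedule.

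**Lower bound.** For small $z\delta$, the claim follows from Proposition 1. Since $R$ is nonincreasing, it then suffices to treat $2/\delta\le z\le n$.

Take any $\delta$-efficient schedule, with the normalization (6). Put
$$z'=(1+4\delta)z,\qquad \gamma=8z',\qquad x=\theta_t-hv_t .$$
By (4), $\mathbb Ee^{-\gamma x}=M\,\mathbb Ee^{-\gamma\theta}$, where $M=\mathbb Ee^{\gamma\sqrt h\xi}\ge1$. Since $\gamma\sqrt h\to0$, we have $1-1/M\ge\gamma^2h/4$.

Taking expectations in $e^{-\gamma\theta}\ge e^{-\gamma x}(1-\gamma hv)$ therefore gives $\mathbb E[ve^{-\gamma x}]\ge2z'\,\mathbb Ee^{-\gamma x}$. Hence
$$\mathbb E[ve^{-\gamma x};\,v>z']\ \ge\ z'\,\mathbb Ee^{-\gamma\theta}\ \ge\ cz\delta^3e^{-Cz\delta}. \tag{15}$$
The last step uses $\Pr(\theta<C_4\delta)\ge c\delta^3$. This follows from (10) for a large constant $C_4$, provided $\delta_0\le1/C_4$.

We next show that $\{x<0\}$ contributes little to (15). Let $S$ be the total load whose window contains $t$. It has mean $B+m$ and is at least $Y(t-1)+D(t)$. Thus
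$$x\ge\frac\pi{B'}\big(2\delta B-(S-\mathbb ES)\big).$$
Put $\Lambda=\delta B'/\pi$. Then $\Lambda\ge n\log n/\pi\ge\gamma$, and (2) gives
$$\mathbb E[e^{-\gamma x};\,x<0]\le\mathbb Ee^{-\Lambda x}\le e^{-2\delta^2B+\delta^2(B+m)}\le e^{-\delta^2B/2}.$$
We have $|v|\le Cn^6$ and $\delta^2B\ge\max(z\delta\log n,\log^2n)$. So for large $L$, the contribution of $\{x<0\}$ is at most half the right side of (15). It follows that
$$\mathbb E[v;\,v>z']\ge cz\delta^3e^{-Cz\delta}.$$

Finally, $G\le1/\delta\le z'/2$, so $v\le2(v-G)$ on $\{v>z'\}$. By Lemma 2 and Cauchy–Schwarz, $\mathbb E[v;v>z']\le\sqrt{C\delta R(z)}$. Therefore
$$R(z)\ge cz^2\delta^5e^{-Cz\delta}\ge cz^{-3}e^{-Cz\delta}.\qquad∎$$

### A.5 Proof of Proposition 3

For $z_1>0$, define
$$\Psi(y)=\sup_{v\in\mathbb R}\{2yv-v^2-\beta\mathbf 1_{v>z_1}\}=y^2-\min\{(y-z_1)_+^2,\beta\}.$$
This function is nonnegative, equals $y^2$ near $0$, and differs from $y^2$ by at most $\beta$. So $\int dy/(\lambda+\Psi)$ decreases continuously from $\infty$ to $0$ as $\lambda$ runs through $(0,\infty)$. Thus $\lambda(z_1,\beta)$ is well defined. By dominated convergence it is continuous in $z_1$.

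Constants below may depend on $z_1$, $\beta$ and the auxiliary number $\lambda_1$. The terms $o(1)$ tend to zero as $L\to\infty$ with all auxiliary parameters fixed.

**Lower bound.** Fix $z_1>z$, $0<\lambda_1<\lambda(z_1,\beta)$ and $\eta>0$. The maximal solutions of $-\phi'=\lambda_1+\Psi(\phi)$ live on intervals of length $\int dy/(\lambda_1+\Psi)>\pi$. Take one defined on a neighborhood of $[0,\pi]$ and approximate it in $C^1[0,\pi]$. This gives a smooth compactly supported $\phi$ with
$$-\phi'\ge\lambda_1-\eta+\Psi(\phi)\quad\text{on }[0,\pi].$$

It suffices to consider schedules with $\operatorname{Var}U/s^2\le\lambda(z,\beta)+1$. Use (6) with $\delta=\varepsilon$. By (7) and Lemma 1 with $\rho=1$,
$$\lambda_1-\eta\le\mathbb E[2\phi(\theta)v-\Psi(\phi(\theta))]+o(1)\le\mathbb Ev^2+\beta\Pr(v>z_1)+o(1).$$
The right side is at most $\operatorname{Var}U/s^2+\beta R(z)+o(1)$. Let $L\to\infty$, and then let $\eta\downarrow0$, $\lambda_1\uparrow\lambda(z_1,\beta)$ and $z_1\downarrow z$.

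**Upper bound.** Fix $0<z_1<z$, $\lambda_1>\lambda(z_1,\beta)$ and $0<\eta<1$. The function
$$a(x)=(\lambda_1+\Psi(\cot x))\sin^2x$$
extends to a positive continuous function on $[0,\pi]$, and $\int_0^\pi dx/a(x)<\pi$. Choose a smooth positive function $\tilde a$ on $\mathbb R$, constant outside a compact set, with $\tilde a\le a$ on $[0,\pi]$ and $\int_0^\pi dx/\tilde a(x)<\pi$.

Let $\psi'=\tilde a(\psi)$ with $\psi(0)=0$. Then $\psi(\pi)>\pi$. Set $\phi=\cot\chi_{1/n}(\psi)$. Wherever $\chi_{1/n}'(x)\ne0$, we have $|\chi_{1/n}(x)-x|\le1/n$. Hence
$$-\phi'\le\lambda_1+\Psi(\phi)+C(1+\phi^2)/n. \tag{16}$$

Let $p$ be the continuous nondecreasing function that equals $z_1$ on $[z_1,z_1+\sqrt\beta]$, is linear on $I=[z_1+\sqrt\beta,z_1+\sqrt\beta+\eta]$, and is the identity elsewhere. For $y\notin I$, the point $p(y)$ attains the supremum defining $\Psi(y)$. For $y\in I$, it misses the supremum by at most $C$.

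The function $g=p\circ\phi$ is admissible with $\delta=C_1\varepsilon$, and $|g-\phi|\le C$. Apply Lemma 1 to its stationary walk, with test function $\phi$ and weight $1+\phi^2$. By (16),
$$\begin{aligned}\mathbb E[g^2+\beta\mathbf 1_{g>z_1}]&\le\mathbb E[2\phi g-\Psi(\phi)]+C\Pr(\phi(\theta)\in I)\\&\le\lambda_1+C\Pr(\phi(\theta)\in I)+C(1+\mathbb Eg^2)/n .\end{aligned}$$
In particular, $\mathbb Eg^2\le C$.

For large $L$, the event $\phi(\theta)\in I$ confines $\theta$ to a fixed interval of length at most $C\eta$. Take a smooth nondecreasing test function, bounded by $C\eta$ and constant on each side of a compact interval, whose derivative is at least $1$ on that fixed interval. Lemma 1 gives $\Pr(\phi(\theta)\in I)\le C\eta+o(1)$.

Since $s'/s\to1$, Lemma 5 provides schedules with
$$\operatorname{Var}U/s^2+\beta R(z)\le\lambda_1+C\eta+o(1).$$
Let $L\to\infty$, and then let $\eta\downarrow0$, $\lambda_1\downarrow\lambda(z_1,\beta)$ and $z_1\uparrow z$. ∎

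### A.6 Proof of Proposition 4

**Part 1.** Consider stationary, square-integrable families of signed consumptions adapted to the load history. They form a Hilbert space under
$$\langle u,u'\rangle=\mathbb E\Big[U(0)U'(0)+\sum_iu_i(0)u_i'(0)\Big].$$
The feasible families form a nonempty closed convex set $\mathcal S$.

An agent's expected payment is convex in its own plan. The plan is therefore optimal exactly when
$$\mathbb E\sum_t\big(U(t)+u_i(t)\big)\big(u_i'(t)-u_i(t)\big)\ge0 \tag{17}$$
for every alternative plan $u_i'$. Sum (17) over the agents arriving in one period. By stationarity, this gives $\langle u,u'-u\rangle\ge0$ for all $u'\in\mathcal S$. Conversely, changing one agent's plan together with all its time shifts recovers (17) from this inequality. So the $K$-equilibrium is the unique element of $\mathcal S$ of least norm.

For price takers, the factor $U(t)+u_i(t)$ in (17) becomes $U(t)$. The same argument identifies their equilibria with the minimizers of $\mathbb EU^2$ on $\mathcal S$.

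Now take a cooperative schedule and replace its consumptions by their conditional expectations given all loads. By Definition 1, the result is adapted to the load history. It is feasible and stationary, and by Jensen's inequality it is still cooperative. Divide its consumptions equally among the $K$ agents. This gives an element of $\mathcal S$ with variance $V^*$ and
$$\mathbb E\sum_iu_i(0)^2\le\frac1K\sum_l\mathbb Ed_l(0)^2\le\frac mK .$$
Part 1 follows.

**Part 2.** We solve the game without sign constraints and show that its solution is extremely close to $\mathcal S$.

*Step 1: a quadratic form.* Let $\mathbb N=\{0,1,\dots\}$. A *window* is a nonempty set $I=[a,a+l-1]\cap\mathbb N$, with $a\in\mathbb Z$ and $1\le l\le L$, counted with multiplicity. For $f\in\ell^2(\mathbb N)$, write $f_I$ for its average over $I$, and set
$$(\mathcal Lf)_j=\sum_{I\ni j}(f_j-f_I),\qquad \mathcal E(f)=(f,\mathcal Lf)=\sum_I\frac1{|I|}\sum_{\substack{i,j\in I\\ i<j}}(f_i-f_j)^2 .$$
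The operator $\mathcal L$ is bounded, symmetric and positive semidefinite.

Two points at distance at most $L/2$ lie together in at least $L^2/8$ windows. Hence
$$\mathcal E(f)\ge cL\sum_{|i-j|\le L/2}(f_i-f_j)^2 .$$
Cut $\mathbb N$ into consecutive blocks of length $\lfloor L/4\rfloor$, and let $a_p$ be the average of $f$ on block $p$. Using pairs within a block and pairs in adjacent blocks, we obtain
$$\sum_p\sum_{j\in\text{block }p}(f_j-a_p)^2+L\sum_p(a_p-a_{p+1})^2\le C\mathcal E(f)/L^2. \tag{18}$$
Also $\sum_pa_p^2\le C\|f\|^2/L$ and $\sup_pa_p^2\le\sum_p|a_p^2-a_{p+1}^2|$. Cauchy–Schwarz and (18) then give
$$\|f\|_\infty^2\le C\big(\|f\|^2+\mathcal E(f)\big)/L^2. \tag{19}$$

Next fix an integer interval $I_*\ni0$ of length at most $L$, and put $I_j=(j+I_*)\cap\mathbb N$. Each $I_j$ meets a bounded number of blocks, and $\sum_{j\ge0}\mathbf 1_{i\in I_j}/|I_j|\le2+\log L$ for every $i$. Bound $(f_j-f_{I_j})^2$ by the average of $(f_j-f_i)^2$ over $i\in I_j$, and pass through the block averages. By (18),
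$$\sum_{j\ge0}(f_j-f_{I_j})^2\le C(\log L)\,\mathcal E(f)/L^2. \tag{20}$$

*Step 2: impulse responses.* Let $e^l=l^{-1}\mathbf 1_{[0,l)}$ and $k^l=(1+\mathcal L)^{-1}e^l$. Then $\|k^l\|^2+\mathcal E(k^l)=(k^l,e^l)\le\|k^l\|_\infty$. By (19),
$$\|k^l\|^2+\mathcal E(k^l)\le C/L^2. \tag{21}$$

For a matching lower bound, take $f_j=(1-j/(AL^2))_+$, with $A$ large. Then $\|f\|^2\le2AL^2$ and $\mathcal E(f)\le CL^2/A$. By (21),
$$\tfrac12\le(e^l,f)=(k^l,f)+(k^l,\mathcal Lf)\le\sqrt{2A}\,L\|k^l\|+C/\sqrt A .$$
Thus $\|k^l\|^2\asymp L^{-2}$, uniformly in $l$.

*Step 3: the signed solution.* Write $\bar d_l(r)=d_l(r)-\mu_l$. For an agent $i$ with load $d_i$ and set of service periods $W_i$, define, for $t\in W_i$,
$$u_i^0(t)=\frac{d_i}{|W_i|}+\sum_l\sum_{r\le t}\Big(k^l_{(W_i-r)\cap\mathbb N}-k^l_{t-r}\Big)\bar d_l(r).$$
The coefficients of each shock in the double sum add to zero over $t$, so $\sum_{t\in W_i}u_i^0(t)=d_i$. Summing instead over the agents present at $t$, and using $e^l-\mathcal Lk^l=k^l$, gives
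$$U^0(t)=m+\sum_l\sum_{r\le t}k^l_{t-r}\,\bar d_l(r).$$
By Step 2 and Hoeffding's inequality,
$$\operatorname{Var}U^0\asymp1/L,\qquad \Pr(|U^0-m|>y)\le2e^{-cLy^2}. \tag{22}$$

The two formulas show that $U^0(t)+u_i^0(t)$ is a martingale for $t\in W_i$. It is therefore orthogonal to every adapted change of plan with total zero. Hence $\langle u^0,u-u^0\rangle=0$ for all $u\in\mathcal S$. By part 1, the $1$-equilibrium is the point of $\mathcal S$ nearest to $u^0$.

*Step 4: the distance to $\mathcal S$.* By (20) and (21), the squared coefficients in $u_i^0(t)-d_i/|W_i|$ sum to at most $C(\log L)/L^3$. Since $d_i/|W_i|\ge\kappa/L$, Hoeffding's inequality gives
$$\Pr(u_i^0(t)<0)\le e^{-cL/\log L}.$$

Let each agent follow $u_i^0$ until the first period in which the prescribed amount is negative or exceeds its remaining load. In that period it consumes the whole remainder, and afterwards it consumes nothing. This defines $\hat u\in\mathcal S$. If all the prescribed amounts of agent $i$ are nonnegative, then $\hat u_i=u_i^0$.

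The variables $u_i^0(t)$ have bounded fourth moments, and at most $L^2$ agents are present in any period. Cauchy–Schwarz therefore gives $\|\hat u-u^0\|^2\le e^{-cL/\log L}$, after decreasing $c$. The equilibrium is at least as close to $u^0$, so its demand satisfies
$$\mathbb E(U-U^0)^2\le e^{-cL/\log L}.$$
Together with (22) and Markov's inequality, this proves part 2. ∎
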